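# Sharp sample exponents of fixed-depth, C²-constrained physics informed neural networks for linear elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao et al. showed that physics informed neural networks (PINNs), trained over $\mathrm{ReLU}^3$ networks with bounded $C^2$ norm, reach accuracy $\epsilon$ in $H^{1/2}$ for $C^3$ solutions with width $\epsilon^{-d}$ and $\epsilon^{-2d-4-\delta}$ random samples. We determine how far this guarantee, which covers every minimizer of the loss, can be improved. We treat networks of fixed depth and smooth elliptic operators multiplied by a continuous positive factor. For $d\ge3$ and width $\epsilon^{-d}$, the necessary and sufficient number of samples is $\epsilon^{-2d-2d/(d+3)}$, up to logarithms. At width $\epsilon^{-d/2}$ it is $\epsilon^{-d-2d/(d+3)}$, and for one fixed operator no width gives a smaller exponent. We obtain the corresponding exponents for $C^r$ solutions as well. The main step shows that, with width $W$ and $N\ge W^2$ samples, the worst-case statistical error in $H^{1/2}$ is $(W^2/N)^{1/2+3/(2d)}$ up to logarithms. The lower bound in this step holds for arbitrary sample points and is attained by networks with zero loss.

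**Key words.** PINNs, $\mathrm{ReLU}^3$ neural network, lower bounds, sample complexity, VC dimension.

## 1. Introduction

For finite element methods, the basic error estimates are known to be sharp. Much less is known for solvers based on neural networks. PINNs [18] minimize the squared residuals of the equation and of the boundary condition at finitely many sample points. A basic question is how many points are needed before every minimizer is accurate.

Jiao, Lai, Li, Lu, Wang, Wang and Yang [10] gave a quantitative answer for second order elliptic equations. They minimize over $\mathrm{ReLU}^3$ networks of depth $\lceil\log_2d\rceil+2$ whose $C^2$ norm is at most twice that of the solution. For $C^3$ solutions they obtain the rate $N^{-1/(2d+4+\delta)}$ in $H^{1/2}$. Localization later gave the rate $N^{-(r-2)/(d+2(r-2))}$, up to logarithms, for sparse networks and solutions of smoothness $r$. It holds in $H^2$ with exact boundary values [15] and in $H^{1/2}$ with the usual boundary penalty [22]; see the comparison in [20, Table 1].

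The available negative results are of two kinds. Bounds that apply to all algorithms are given in [15] for noisy data and in [3] for exact data. Failures specific to PINNs are exhibited in [6] through networks with exploding derivatives, in [11] through networks of unrestricted width, and in [1] through functions supported between the samples. These results do not determine the error of a $C^2$-bounded network with far fewer parameters than samples, which is the regime of the convergence theorems.

We determine this error, up to logarithms, for the estimator of [10]. The operator is $mA$, where $A$ is elliptic with smooth coefficients and a uniquely solvable Dirichlet problem, and $m$ is continuous with values in $[1/2,2]$. The domain is smooth, the depth is fixed and at least $D_0$ in (2.3), and the width is $W\ge16d$. For the $H^s$ error the relevant exponent is
$$p=\max\Big\{1,\frac{2d}{d+4-2s}\Big\}.$$

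**Contributions and main results**

- For any $N$ sample points there is an admissible network with two hidden layers, zero loss, and $H^s$ error at least $c\min\{1,W^2/N\}^{1/p}$, although the solution is constant. Here $0\le s\le2$, and if $d<4-2s$ we assume that $A$ has no lower order terms. See Theorem 4.3.

- For uniform random samples and $0\le s\le1/2$, with high probability every admissible network has $H^s$ error at most a constant times
$$(\text{its empirical loss})^{1/2}+\big(W^2(\log N)^{3/2}/N\big)^{1/p}.$$
Since $p<2$, the second term improves on the square root that comes from bounding the expected loss. See Theorem 4.1.

- For $C^r$ solutions and $0\le s\le 1/2$, a suitable width gives the rate $N^{-(r-2)/(d+p(r-2))}$ up to logarithms. Under the assumption in the first item, there is one continuous factor $m_0$ for which no width gives a better exponent. See Theorem 5.1 and Corollary 5.2.

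For $r=3$, $s=1/2$ and $d\ge3$, the sample sizes $N=\epsilon^{-k}$ compare as follows, with logarithms omitted.

| Result | Networks | Exponent $k$ | Status |
|---|---|---|---|
| [10] | width $\epsilon^{-d}$ | $2d+4+\delta$ | sufficient |
| [22] | sparse | $d+2$ | sufficient |
| this paper | width $\epsilon^{-d}$ | $2d+\frac{2d}{d+3}$ | necessary and sufficient |
| this paper | width $C\epsilon^{-d/2}$ | $d+\frac{2d}{d+3}$ | necessary and sufficient; optimal over all widths if $m=m_0$ |

Section 2 describes the method and decomposes the error. Sections 3 and 4 bound the approximation and statistical errors from both sides. Section 5 derives the rates, and Section 6 concludes.

## 2. The method and its error decomposition

### 2.1. Preliminaries

Let $d\ge2$ and let $\Omega\subset[0,1]^d$ be a domain with $C^\infty$ boundary. Fix a closed ball $\bar B(x_0,3\rho_0)\subset\Omega$. The $C^k$ norm is the largest supremum norm of a derivative of order at most $k$.

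Put $\sigma(t)=\max\{t,0\}^3$. A network of depth $D$ has $D-1$ hidden layers with activation $\sigma$, followed by an affine output. We write $\mathcal N(D,W)$ for the networks of depth at most $D$ with at most $W$ units in each layer. As in [10], the weights are unrestricted.

Let
$$Au=-\sum_{i,j=1}^da_{ij}u_{x_ix_j}+\sum_{i=1}^db_iu_{x_i}+b_0u$$
be uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$, and injective on $H^2(\Omega)\cap H_0^1(\Omega)$. Let $m\in C(\bar\Omega)$ satisfy $1/2\le m\le2$. We consider
$$mAu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,\tag{2.1}$$
with solution $u^*$. These problems form a subclass of those in [10], so our lower bounds apply to the setting of that paper.

Unless stated otherwise, $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ are independent uniform samples from $\Omega$ and $\partial\Omega$, with $M\ge N\ge3$. We write $U[v]=|\Omega|^{-1}\int_\Omega v$ and $U_N[v]=N^{-1}\sum_kv(X_k)$, and use the same symbols for the corresponding measures. The loss and admissible class of [10] are
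$$\widehat{\mathcal L}(u)=|\Omega|\,U_N[(mAu-f)^2]+\frac{|\partial\Omega|}{M}\sum_{k=1}^M(u-g)^2(Y_k),$$
$$\mathcal P=\{u\in\mathcal N(D,W):\|u\|_{C^2(\bar\Omega)}\le2\|u^*\|_{C^2(\bar\Omega)}\}.$$

A minimizer need not exist or be unique. Call $u\in\mathcal P$ a $\gamma$-minimizer if $\widehat{\mathcal L}(u)<\inf_{\mathcal P}\widehat{\mathcal L}+\gamma$. For an integer $r\ge3$ and $M=N$, define
$$\mathcal R_s(W,N)=\sup_{\|u^*\|_{C^r(\bar\Omega)}\le1}\mathbb E\Big[\lim_{\gamma\downarrow0}\ \sup_{\gamma\text{-minimizers }u}\|u-u^*\|_{H^s(\Omega)}\Big].\tag{2.2}$$
The main theorem of [10], with the remark there on $\gamma$-optimal solutions, bounds this quantity for $r=3$ and $s=1/2$.

For $0\le s\le2$ we use the exponent $p$ of the introduction and
$$\alpha=\frac{r-2}{d},\qquad\theta=\min\Big\{1,\frac{5-2s}4\Big\},\qquad D_0=\lceil\log_2d\rceil+\lceil\log_3(r-1)\rceil+1.\tag{2.3}$$
For $r=3$, $D_0$ is the depth used in [10]. Throughout, $D\ge D_0$ is fixed and $W\ge16d$. Positive constants $c,C$ may depend on $\Omega,A,d,r,s,D$, but not on $m,u^*,W,N,M$.

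### 2.2. Error decomposition

We will show that the empirical loss controls the residuals outside sets of small measure. The next two statements estimate the effect of these sets.

**Lemma 2.1.** *Let $0\le t<2$ and $0<\mu\le1$. Let $\|z\|_{C^2(\bar\Omega)}\le3$, let $F\subset\partial\Omega$ satisfy $|F|\le\mu|\partial\Omega|$, and put $\lambda=\|z\|_{L^2(\partial\Omega\setminus F)}$. Then*
$$\|z\|_{H^t(\partial\Omega)}\le C\big(\lambda^{1-t/2}+\mu^{\frac12+\frac{2-t}{d-1}}\big).$$

*Proof.* Put $k=d-1$. Using charts and a partition of unity, we may assume that $z$ is supported in a fixed ball of $\mathbb R^k$, with $\|z\|_{C^2}\le C$, $|F|\le C\mu$ and $\|z\|_{L^2(\mathbb R^k\setminus F)}\le C\lambda$.

The mean of $z$ over $B(x,h)$ differs from $z(x)$ by at most $Ch^2$. Hence $\|z\|_\infty\le C(h^{-k/2}\|z\|_2+h^2)$, and
$$\|z\|_2\le C\lambda+C\mu^{1/2}\big(h^{-k/2}\|z\|_2+h^2\big).$$
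Take $h=K\mu^{1/k}$, with the constant $K$ large enough to absorb the term containing $\|z\|_2$. This gives
$$\|z\|_2\le C(\lambda+\mu^{1/2}h^2),\tag{2.4}$$
which is the case $t=0$.

For $t>0$, let $\delta_y^2z=z(\cdot+y)-2z+z(\cdot-y)$. Its $L^2$ norm is at most $C|y|^2$ and at most $4\|z\|_2$. Treating $F\cup(F+y)\cup(F-y)$ separately shows that it is also at most $C(\lambda+\mu^{1/2}|y|^2)$. Therefore
$$\|\delta_y^2z\|_2\le C\min\{\lambda,|y|^2\}+C\mu^{1/2}\min\{h,|y|\}^2.$$
For $0<t<2$, the squared $H^t$ seminorm is a constant multiple of $\int\|\delta_y^2z\|_2^2|y|^{-k-2t}dy$. It is thus at most $C(\lambda^{2-t}+\mu h^{4-2t})$. Together with (2.4) and $\lambda\le C$, this proves the lemma. ∎

**Proposition 2.2.** *Let $0\le s\le2$, $0<\mu\le1$ and $\|z\|_{C^2(\bar\Omega)}\le3$. Let $E\subset\Omega$ and $F\subset\partial\Omega$ have relative measure at most $\mu$, and put*
$$\lambda^2=\int_{\Omega\setminus E}(Az)^2+\int_{\partial\Omega\setminus F}z^2.$$
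*Then*
$$\|z\|_{H^s(\Omega)}\le C\big(\lambda^\theta+\ell(\mu)\mu^{1/p}\big),$$
*where $\ell(\mu)=(2+\log(1/\mu))^{1/2}$ if $d=4-2s$, and $\ell(\mu)=1$ otherwise.*

*Proof.* We use two standard facts from [13, Chapter 2]. The Dirichlet solution operators $A^{-1}$ and $(A^*)^{-1}$ are bounded from $L^2(\Omega)$ to $H^2(\Omega)$. Also, every $w\in H^2(\Omega)$ with $Aw=0$ satisfies $\|w\|_{H^s(\Omega)}\le C\|w\|_{H^{s-1/2}(\partial\Omega)}$ for $0\le s\le2$.

By duality and interpolation, the first fact shows that $A^{-1}$ is bounded from $(H^{2-s}(\Omega))'$ to $H^s(\Omega)$. Write
$$z=A^{-1}(1_{\Omega\setminus E}Az)+A^{-1}(1_EAz)+w,$$
so that $Aw=0$ and $w=z$ on $\partial\Omega$. Since $|Az|\le C$, we obtain, with $t=\max\{0,s-1/2\}$,
$$\|z\|_{H^s(\Omega)}\le C\lambda+C\sup_{\|\varphi\|_{H^{2-s}(\Omega)}\le1}\int_E|\varphi|+C\|z\|_{H^t(\partial\Omega)}.$$

We have $1-t/2=\theta$ and $\frac12+\frac{2-t}{d-1}\ge\frac1p$. Lemma 2.1 therefore bounds the last term by $C(\lambda^\theta+\mu^{1/p})$. Also $\lambda\le C\lambda^\theta$.

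For the middle term, use $\int_E|\varphi|\le\mu^{1-1/q}\|\varphi\|_{L^q}$ and the Sobolev embedding.

- If $d>4-2s$, take $1/q=1/2-(2-s)/d$.
- If $d<4-2s$, take $q=\infty$.
- If $d=4-2s$, take $q=2+\log(1/\mu)$ and use $\|\varphi\|_{L^q}\le C\sqrt q\,\|\varphi\|_{H^{d/2}}$.

In each case the middle term is at most $C\ell(\mu)\mu^{1/p}$. ∎

### 2.3. Level sets of residuals

The following lemma uses the layerwise partition of Bartlett, Maiorov and Meir [2]. Related bounds for derivatives of networks appear in [10, 20].

**Lemma 2.3.** *Let $Tu(x)$ be a fixed affine function of the derivatives of $u$ at $x$ of orders $0,1,2$, with coefficients depending on $x$. Let $\mathcal A_T(W)$ consist of the sets*
$$\{Tu>t\},\quad\{Tu<t\},\quad\{|Tu|>t\},\qquad u\in\mathcal N(D,W),\ t\in\mathbb R.$$
*The largest number $\Pi(n)$ of subsets that this family cuts out of $n$ points is at most $(nW)^{CW^2}$. In particular, its VC dimension is at most $CW^2\log W$.*

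*Proof.* It suffices to treat one depth, with all hidden layers of width $W$. Including $t$, there are $P\le CW^2$ parameters. By Warren's theorem in the form given in [7], $k$ polynomials of degree at most $\kappa$ in $P$ variables take at most $(8e\kappa k)^P$ sign vectors in $\{-1,0,1\}^k$.

Fix the signs, at the $n$ points, of all preactivations in the first $l$ layers. On the resulting set of parameters, the preactivations of layer $l+1$ and their first two spatial derivatives at these points are polynomials in the parameters. By the chain rule and induction, their degrees are at most $1+3+\dots+3^l\le3^D$.

Each hidden layer therefore multiplies the number of such parameter sets by at most $(8e3^DnW)^P$. The same bound applies to the signs of the $2n$ polynomials $Tu(x_k)\pm t$, which determine the subsets. This bounds $\Pi(n)$. Finally, $2^n\le(nW)^{CW^2}$ implies $n\le C'W^2\log W$. ∎

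## 3. Approximation error

### 3.1. Upper bound

For $r=3$, the next theorem reduces the width $\epsilon^{-d}$ of [10] to $\epsilon^{-d/2}$ at the same depth. Such square root savings are known for ReLU networks [14]. We give a proof because we need the $C^2$ norm and the precise depth.

**Theorem 3.1.** *If $\|u^*\|_{C^r(\bar\Omega)}\le1$, there is $\bar u\in\mathcal P$ with $\|\bar u-u^*\|_{C^2(\bar\Omega)}\le CW^{-2\alpha}$.*

*Proof.* Let $J=\lceil\log_3(r-1)\rceil$ and $k=3^J$. Let $\beta$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$. Put $\beta_i(t)=\beta(nt-i)$ and $I=\{-k,\dots,n-1\}$.

Extend $u^*$ to $\mathbb R^d$ with bounded $C^r$ norm. Since $k\ge\max\{3,r-1\}$, spline quasi-interpolation [4] gives
$$\bar u(x)=\sum_{i\in I^d}c_i\prod_{\nu=1}^d\beta_{i_\nu}(x_\nu),\qquad\|\bar u-u^*\|_{C^2([0,1]^d)}\le Cn^{2-r}.$$
We claim that
$$\bar u=\sum_a\Phi_a\Big(\sum_bc'_{ab}\Psi_b\Big),\tag{3.1}$$
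where each index takes $O(n^{d/2})$ values and each $\Phi_a,\Psi_b$ is a product of $\lceil d/2\rceil$ univariate splines.

For even $d$, divide the coordinates into two halves. For odd $d$, divide the first $d-1$ coordinates in this way and factor the last one as follows. Put $l=\lceil\sqrt n\rceil$ and
$$P_a=\sum_{j\in I,\ j\equiv a\ (\mathrm{mod}\ l+2k)}\beta_j,\qquad Q_b=\sum_{j=bl-k}^{bl+l-1+k}\beta_j.$$
If $b=\lfloor i/l\rfloor$, then $Q_b=1$ on the support of $\beta_i$, and $Q_b\beta_j=0$ whenever $|j-i|\ge l+2k$. Hence $\beta_i=P_iQ_b$ for $i\in I$. Only $O(\sqrt n)$ distinct functions $P_a$ and $Q_b$ occur. Assigning the former to one half and the latter to the other proves (3.1).

The $J$-fold composition of $\sigma$ is $\max\{t,0\}^k$. Thus $J$ hidden layers of width $O(n)$ produce all the univariate splines. One layer computes a product with eight units, because
$$4xy=(x+y)^2-(x-y)^2,\qquad 6t^2=(t+1)^3-(t-1)^3-2,\qquad t^3=\sigma(t)-\sigma(-t).\tag{3.2}$$
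A further $\lceil\log_2d\rceil-1$ layers therefore produce all $\Phi_a,\Psi_b$, and one more produces the products in (3.1). So $\bar u\in\mathcal N(D_0,C_1n^{d/2})$.

Take $n=\lfloor(W/C_1)^{2/d}\rfloor$, or take $\bar u=0$ if this number is zero. Then $\|\bar u-u^*\|_{C^2}\le CW^{-2\alpha}$. If $\bar u\notin\mathcal P$, then $\|u^*\|_{C^2}<\|\bar u-u^*\|_{C^2}$, and we replace $\bar u$ by $0$. ∎

### 3.2. Lower bound

One might hope that minimizers converge faster than $W^{-2\alpha}$ in weak norms, as in the Aubin–Nitsche argument. For a suitable continuous $m$, no power of $W$ is gained. The use of random signs against a class of small pseudo-dimension is classical [16]. Here we also correlate the signs with $m$, so that oscillations which the network cannot resolve produce a smooth bias.

**Theorem 3.2.** *There is a continuous $m_0:\bar\Omega\to[1/2,2]$, independent of $W$ and $N$, such that the following holds for $m=m_0$. For each $W$ there are $\gamma>0$ and $u^*\in C_c^\infty(\Omega)$ with $\|u^*\|_{C^r}\le1$ such that, if $N\ge CW^2(\log W)^{12}$, then with probability at least $1/2$ every $\gamma$-minimizer satisfies*
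$$\|u-u^*\|_{L^2(\Omega)}\ge cW^{-2\alpha}(\log W)^{-2-12\alpha}.$$

*Proof.* We use scales $h_j=2^{-j}$ for $j\ge j_0$, where $j_0$ is a sufficiently large constant. The constants in Steps 1–3 do not depend on $j_0$.

*Step 1: construction.* Let $v_0=\sigma(1-|x-x_0|^2/\rho_0^2)$. By (3.2), $v_0\in\mathcal N(3,4d)$. It vanishes on $\partial\Omega$, so $Av_0\not\equiv0$. Fix $\chi\in C_c^\infty(\Omega)$ with $U[\chi Av_0]=1$. Fix also $\varphi\in C_c^\infty((-1,2)^d)$ with $\varphi(y)=|y|^2$ on $[0,1]^d$.

Let $I_j=\{i\in\mathbb Z^d:h_j(i+[-1,2]^d)\subset\Omega\}$ and $\varphi_{j,i}(x)=\varphi(x/h_j-i)$. For independent uniform signs $\zeta_{j,i}$, set
$$u_j^*=c_0h_j^r\sum_{i\in I_j}\zeta_{j,i}\varphi_{j,i},\qquad\xi_{j,i}=c_0h_j^2A\varphi_{j,i},$$
$$\xi_j=\sum_{i\in I_j}\zeta_{j,i}\xi_{j,i},\qquad\omega_j=\sum_{i\in I_j}\xi_{j,i}^2.$$
At each scale the supports have bounded overlap. For a small constant $c_0$, and with $\epsilon_j=h_j^{r-2}$, we have
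$$\|u_j^*\|_{C^r}\le1,\quad\|u_j^*\|_{C^2}\le C\epsilon_j,\quad\|u_j^*\|_\infty\le C\epsilon_jh_j^2,\quad Au_j^*=\epsilon_j\xi_j,\quad|\xi_j|\le C.\tag{3.3}$$

On the cube $h_j(i+[0,1]^d)$ we have $\xi_{j,i}=-2c_0\sum_\nu a_{\nu\nu}+O(h_j)$. These cubes cover $\operatorname{supp}\chi$, so $\omega_j\ge c$ there. Define $m_0>0$ by
$$m_0^2=1+\chi\sum_{j\ge j_0}j^{-2}\frac{\xi_j}{\omega_j},$$
with $m_0=1$ outside $\operatorname{supp}\chi$. The series converges uniformly, and $1/2\le m_0^2\le2$ for large $j_0$.

Put $H_j=m_0^2\xi_j$. Conditionally on the signs at all other scales, $H_j(x)$ has expectation $j^{-2}\chi(x)$.

*Step 2: choice of signs.* Put $W_j=\lfloor h_j^{-d/2}j^{-6}\rfloor$ and $\mathcal A_j=\mathcal A_A(W_j)$. This family does not depend on the signs. By Lemma 2.3, its VC dimension satisfies $V_j\le Ch_j^{-d}j^{-11}$.

By Haussler's theorem [9], a family of VC dimension $V$ has a $\delta$-net of size at most $e(V+1)(2e/\delta)^V$ in $L^1$ of any probability measure. Hence $\mathcal A_j$ has a $j^{-5}$-net in $L^1(U)$ of size at most $\exp(Ch_j^{-d}j^{-11}\log j)$.

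For a fixed set $E$, changing one sign at scale $j$ changes $U[H_j1_E]$ by at most $Ch_j^d$. There are at most $h_j^{-d}$ such signs. The bounded differences inequality, applied conditionally on the other scales, gives
$$\mathbb P\big(|U[(H_j-j^{-2}\chi)1_E]|>j^{-5}\big)\le2\exp(-ch_j^{-d}j^{-10}).$$
For large $j_0$, these probabilities sum to less than one over all net elements and all $j\ge j_0$. We can therefore fix the signs so that
$$\sup_{E\in\mathcal A_j}|U[(H_j-j^{-2}\chi)1_E]|\le Cj^{-5}\qquad\text{for all }j\ge j_0.$$
This fixes $m_0$ and all the functions $u_j^*$.

Symmetrization, contraction and the entropy integral [21] give
$$\mathbb E\sup_{E\in\mathcal A_j}|(U_N-U)[H_j1_E]|\le C\sqrt{V_j/N}.$$
If $N\ge h_j^{-d}$, this supremum is at most $Cj^{-5}$ on an event of probability at least $1/2$. When $|Au|\le K$, we can write $Au=\int_0^K(1_{\{Au>t\}}-1_{\{Au<-t\}})\,dt$. On that event we thus have
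$$\big|U_N[H_jAu]-j^{-2}U[\chi Au]\big|\le Cj^{-5}\|Au\|_\infty\qquad\text{for all }u\in\mathcal N(D,W_j).\tag{3.4}$$

*Step 3: all minimizers are biased.* Suppose $W\le W_j$, take $u^*=u_j^*$, and assume (3.4). Since $g=0$,
$$\widehat{\mathcal L}(u)-\widehat{\mathcal L}(0)=|\Omega|\big(U_N[m_0^2(Au)^2]-2\epsilon_jU_N[H_jAu]\big)+\frac{|\partial\Omega|}M\sum_ku(Y_k)^2.\tag{3.5}$$

By (3.4), $U_N[H_jAv_0]\ge j^{-2}/2$. In particular $\|\xi_j\|_\infty\ge cj^{-2}$, so $\|u^*\|_{C^2}\ge c\epsilon_jj^{-2}$. For a sufficiently small constant $c_1$, the network $v=c_1j^{-2}\epsilon_jv_0$ therefore belongs to $\mathcal P$ and satisfies
$$\widehat{\mathcal L}(v)-\widehat{\mathcal L}(0)\le|\Omega|\epsilon_j^2j^{-4}(Cc_1^2-c_1)\le-4c_2|\Omega|\epsilon_j^2j^{-4},\qquad c_2=c_1/8.$$

Put $\gamma=2c_2|\Omega|\epsilon_j^2j^{-4}$, and let $u$ be a $\gamma$-minimizer. Dropping the nonnegative terms in (3.5) gives $U_N[H_jAu]\ge c_2\epsilon_jj^{-4}$. Since $u\in\mathcal P$, (3.3) gives $\|Au\|_\infty\le C\epsilon_j$. For large $j_0$, (3.4) now implies
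$$U[uA^*\chi]=U[\chi Au]\ge\tfrac12c_2\epsilon_jj^{-2}.$$
Thus $\|u\|_{L^2}\ge c\epsilon_jj^{-2}$. Since $\|u^*\|_{L^2}\le C\epsilon_jh_j^2$, we conclude that $\|u-u^*\|_{L^2}\ge c'\epsilon_jj^{-2}$.

*Step 4: choice of scale.* Let $j\ge j_0$ be the least index with $W_j\ge W$. Then $j\le C\log W$ and $h_j^{-d}\le CW^2(\log W)^{12}$. Since $\epsilon_j=(h_j^{-d})^{-\alpha}$, the theorem follows. ∎

## 4. Statistical error

### 4.1. Upper bound

We compare the true and empirical distribution functions of the residual. This one-sided comparison is in the spirit of the small-ball method [17].

**Theorem 4.1.** *Let $0\le s\le2$ and $\|u^*\|_{C^2(\bar\Omega)}\le1$. With probability at least $1-2/N$, every $u\in\mathcal P$ satisfies*
$$\|u-u^*\|_{H^s(\Omega)}\le C\widehat{\mathcal L}(u)^{\theta/2}+C\Big(\frac{W^2(\log N)^{3/2}}N\Big)^{1/p}.$$

*Proof.* Put $\mu=C_0W^2(\log N)/N$, with $C_0\ge1$ a large constant. If $\mu>1$, the claim follows from $\|u-u^*\|_{C^2}\le3$. Assume $\mu\le1$, so that $W^2\le N$.

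The Vapnik–Chervonenkis relative deviation inequality [5, Theorem 5.1] states that, with probability at least $1-\delta$, all sets $E$ in a family with growth function $\Pi$ satisfy
$$U(E)-U_N(E)\le2\sqrt{U(E)\,x},\qquad x=\frac{\log\Pi(2N)+\log(4/\delta)}N.$$
This implies $U(E)\le2U_N(E)+4x$. Apply it with $\delta=1/N$ to the family of Lemma 2.3 for $Tu=A(u-u^*)$. For large $C_0$ we obtain, simultaneously for all $u$ and $t\ge0$,
$$U(|Tu|>t)\le2U_N(|Tu|>t)+\mu/2.\tag{4.1}$$

Given $u$, let $t_0=\inf\{t\ge0:U(|Tu|>t)\le\mu\}$ and $E=\{|Tu|>t_0\}$. By right continuity, $U(E)\le\mu$. For $t<t_0$, the left side of (4.1) exceeds $\mu$, and so it is at most $4U_N(|Tu|>t)$. Since $m\ge1/2$,
$$U[(Tu)^21_{\Omega\setminus E}]\le\int_0^{t_0}2t\,U(|Tu|>t)\,dt\le4U_N[(Tu)^2]\le C\widehat{\mathcal L}(u).$$

The same argument applies to $Tu=u-g$ on $\partial\Omega$, because $(\log M)/M\le(\log N)/N$. It gives a set $F$ of relative measure at most $\mu$ with $\int_{\partial\Omega\setminus F}(u-u^*)^2\le C\widehat{\mathcal L}(u)$.

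Now apply Proposition 2.2 to $z=u-u^*$. In the case $d=4-2s$, we have $p=1$ and $\ell(\mu)\le C(\log N)^{1/2}$. ∎

### 4.2. Prescribing second derivatives at $W^2$ points

Two hidden layers of width $O(\sqrt n)$ can fit $n$ function values; see [23], from which we take the idea of sharing the first layer among groups of points. Adding narrow spikes to a smooth function is a familiar device in the study of overfitting [8]. We need spikes that prescribe second derivatives and whose $C^2$ norm does not depend on the spacing of the points.

Let $\psi(t)=\frac13(\sigma(1-t)-\sigma(1-2t))$. Then $\psi(0)=0$, $\psi'(0)=1$, and $\psi(t)=0$ for $t\ge1$.

**Lemma 4.2.** *Let $z_1,\dots,z_n\in\mathbb R^d$ be distinct, and let $\lambda_1,\dots,\lambda_n$ be nonzero real numbers. For all sufficiently small $\eta>0$, the function*
$$w_\eta(x)=\sum_{k=1}^n\operatorname{sign}(\lambda_k)\,\eta\,\psi\Big(\frac{|\lambda_k|\,|x-z_k|^2}{\eta}\Big)$$
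*belongs to $\mathcal N(3,8d\lceil\sqrt n\rceil)$ and satisfies*
$$w_\eta(z_k)=0,\quad\nabla w_\eta(z_k)=0,\quad\nabla^2w_\eta(z_k)=2\lambda_kI,\quad\|w_\eta\|_{C^2}\le C\max_k|\lambda_k|.$$
*As $\eta\to0$, its support shrinks to $\{z_1,\dots,z_n\}$ and $\|w_\eta\|_{H^2}\to0$.*

*Proof.* The $k$th term is supported in the ball of radius $(\eta/|\lambda_k|)^{1/2}$ about $z_k$, and these balls are disjoint for small $\eta$. Its derivatives of orders $0,1,2$ are bounded by $C\eta$, $C(\eta|\lambda_k|)^{1/2}$ and $C|\lambda_k|$, respectively. With the values of $\psi(0)$ and $\psi'(0)$, this gives every assertion except the representation by a network.

*Step 1: directions.* Choose an orthonormal basis $e_1,\dots,e_d$ such that each map $x\mapsto e_i\cdot x$ is injective on $\{z_k\}$. The set
$$Z=\{x:e_i\cdot x\in\{e_i\cdot z_1,\dots,e_i\cdot z_n\}\text{ for all }i\le d\}$$
is finite and contains all the $z_k$. Choose a second orthonormal basis $e_{d+1},\dots,e_{2d}$ such that each of its projections is injective on $Z$. Generic bases have these properties.

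*Step 2: groups.* Put $q=\lceil\sqrt n\rceil$. For each $i\le2d$, choose $t_{i,1}<\dots<t_{i,q}<t_{i,q+1}=\infty$ so that the open intervals $J_{i,l}=(t_{i,l},t_{i,l+1})$ contain all the projections $e_i\cdot z_k$, with at most $q$ in each interval.

Join $k$ and $k'$ if their projections share an interval in some direction. This graph has degree at most $2d(q-1)$, so it has a proper colouring with $2dq$ colours. Split each colour class by the sign of $\lambda_k$. We obtain at most $4dq$ groups $G$. Each has a common sign $\varsigma_G$ and at most one projection in each $J_{i,l}$.

*Step 3: the first layer.* The polynomials $(t-j)^3$, $j=0,1,2,3$, form a basis of the cubics. For $\nu=0,1,2$ there is therefore a linear combination $S_\nu$ of the four functions $\sigma(t-j)$ such that
$$S_\nu(t)=0\ \text{ for }t\le0,\qquad S_\nu(t)=t^\nu\ \text{ for }t\ge3.\tag{4.2}$$
Here $S_0(t)=\frac16\sum_j(-1)^j\binom3j\sigma(t-j)$ is the distribution function of a sum of three independent uniform variables on $[0,1]$. In particular, $0\le S_0\le1$.

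Fix $G$ and $i$. If some $k\in G$ has its projection in $J_{i,l}$, let $Q_l(t)=\frac12|\lambda_k|(t-e_i\cdot z_k)^2$. Otherwise let $Q_l=1$, and put $Q_0=1$. Expand $Q_l-Q_{l-1}=\sum_{\nu=0}^2c_{l,\nu}(t-t_{i,l})^\nu$ and define
$$s_{G,i}(t)=1+\sum_{l=1}^q\sum_{\nu=0}^2c_{l,\nu}\,\tau^\nu S_\nu\Big(\frac{t-t_{i,l}}\tau\Big).$$

For small $\tau>0$, the intervals $[t_{i,l},t_{i,l}+3\tau]$ are disjoint and contain no projection in direction $e_i$. The sum telescopes, so $s_{G,i}=Q_l$ on the rest of $J_{i,l}$. Also $s_{G,i}=1$ to the left of $t_{i,1}$. On $[t_{i,l},t_{i,l}+3\tau]$, the function $s_{G,i}$ is within $O(\tau)$ of a convex combination of the positive numbers $Q_{l-1}(t_{i,l})$ and $Q_l(t_{i,l})$.

Fix one $\tau$ that is small enough for all $G$ and $i$. Then $s_{G,i}\ge0$, and its zeros are exactly the numbers $e_i\cdot z_k$ with $k\in G$. All the functions
$$\Theta_G(x)=\sum_{i=1}^{2d}s_{G,i}(e_i\cdot x)$$
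are affine functions of the same $8dq$ units $\sigma(e_i\cdot x-t_{i,l}-j\tau)$.

*Step 4: the second layer.* Suppose $\Theta_G(x)=0$. The first $d$ directions give $x\in Z$, and the direction $e_{d+1}$ then gives $x=z_k$ for some $k\in G$. Near such a point, summing over the two orthonormal bases gives
$$\Theta_G(x)=|\lambda_k|\,|x-z_k|^2.$$
Moreover $\Theta_G\ge1$ for large $|x|$. Hence $\Theta_G$ is bounded away from zero outside any neighbourhood of its zeros. For small $\eta$ it follows that
$$w_\eta=\sum_G\varsigma_G\,\eta\,\psi(\Theta_G/\eta).$$
This uses two units for each group, so at most $8dq$ units in the second layer. ∎

### 4.3. Lower bound

**Assumption (H).** Either $d\ge4-2s$, or $b_0=b_1=\dots=b_d=0$.

For $s=1/2$, this is a restriction only when $d=2$.

**Theorem 4.3.** *Let $0\le s\le2$, assume (H), and let $u^*\equiv1$. For arbitrary points $X_1,\dots,X_N\in\Omega$ there is $u\in\mathcal N(3,W)$ such that $\|u\|_{C^2(\bar\Omega)}\le2$, $u=u^*$ near $\partial\Omega$, $(mAu-f)(X_k)=0$ for all $k$, and*
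$$\|u-u^*\|_{H^s(\Omega)}\ge c\min\{1,W^2/N\}^{1/p}.$$
*In particular, $u$ is an exact minimizer of $\widehat{\mathcal L}$ over $\mathcal P$ for any boundary samples.*

*Proof.* Put $n=(\lfloor W/(8d)\rfloor-1)^2\ge cW^2$ and $\mu=\min\{1,n/N\}$. We first construct $v\in\mathcal N(3,8d)$, compactly supported in $\Omega$, such that
$$\|v\|_{C^2}\le C,\qquad\#\{k:Av(X_k)\ne0\}\le n,\qquad\|v\|_{H^s(\Omega)}\ge c\mu^{1/p}.\tag{4.3}$$
For any measurable set $K$, averaging over $y\in B(x_0,\rho_0)$ shows that some $y$ in this ball satisfies
$$\#\{k:X_k\in y+K\}\le N|K|/|B(0,\rho_0)|.\tag{4.4}$$

*Case 1: $d\ge4-2s$.* Let $\rho=\rho_0\mu^{1/d}$ and $K=B(0,\rho)$. Choose $y$ by (4.4), and put
$$v(x)=\rho^2\sigma(1-|x-y|^2/\rho^2).$$
By (3.2), $v\in\mathcal N(3,4d)$. Its $C^2$ norm is bounded. The function $Av$ vanishes outside $y+K$, which contains at most $N\mu\le n$ sample points. Scaling the seminorm of order $s$ on $y+K$ gives
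$$\|v\|_{H^s(\Omega)}\ge c\rho^{2-s+d/2}\ge c'\mu^{1/p}.$$

*Case 2: $d<4-2s$.* Now $p=1$ and $A$ has no lower order terms. We use a pyramid with rounded edges. Let $\tau=c_0\mu$, with $c_0$ a small constant, and let $R(t)=\tau S_1(t/\tau)$, with $S_1$ from (4.2). Then $R(t)=\max\{t,0\}$ outside $[0,3\tau]$, and
$$|R(t)-\max\{t,0\}|\le C\tau,\qquad|R'|\le C,\qquad|R''|\le C/\tau.$$
For $y\in B(x_0,\rho_0)$, put
$$v(x)=\tau R\Big(\rho_0-\sum_{i=1}^d\big[R(x_i-y_i)+R(y_i-x_i)\big]\Big).$$
This function lies in $\mathcal N(3,8d)$, is supported in $\bar B(y,2\rho_0)$, and has bounded $C^2$ norm. It differs from $\tau\max\{\rho_0-|x-y|_1,0\}$ by at most $C\tau^2$. Hence $\|v\|_{L^2}\ge c\tau$ for small $c_0$.

Moreover, $v$ is locally affine, and thus $Av=0$, outside $y+K$, where
$$K=\Big\{x\in\bar B(0,2\rho_0):\ \min_i|x_i|\le3\tau\ \text{ or }\ \big||x|_1-\rho_0\big|\le3\tau\Big\}.$$
Since $|K|\le C\tau$, choosing $y$ by (4.4) gives (4.3) for small $c_0$.

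*Cancelling the sampled residuals.* Let $\delta>0$ be a small constant. Let $z_k$ run over the distinct sample points at which $Av\ne0$, and put
$$\lambda_k=\frac{\delta\,Av(z_k)}{2\sum_ia_{ii}(z_k)}.$$
Ellipticity gives $|\lambda_k|\le C\delta$. Take $w_\eta$ from Lemma 4.2, or $w_\eta=0$ if there are no such points. Then
$$Aw_\eta(z_k)=-2\lambda_k\sum_ia_{ii}(z_k)=-\delta Av(z_k).$$
For small $\eta$, the support of $w_\eta$ lies in $\Omega$ and contains no other sample point, and $\|w_\eta\|_{H^s}\le\frac12\delta\|v\|_{H^s}$.

Set $u=1+\delta v+w_\eta$. Its residual vanishes at every $X_k$, and it equals $1$ near $\partial\Omega$. Its width is at most $8d+8d\sqrt n\le W$. Its $C^2$ norm is at most $1+C\delta\le2$. Finally, $\|u-1\|_{H^s}\ge\frac12\delta\|v\|_{H^s}\ge c\mu^{1/p}$. ∎

## 5. Sharp convergence rates for the PINNs

We now combine the bounds of the last two sections. Recall that $D\ge D_0$ is fixed and $\alpha=(r-2)/d$.

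**Theorem 5.1.** *Let $0\le s\le1/2$, $W\ge16d$ and $N\ge3$.*

*(i) For every $m$,*
$$\mathcal R_s(W,N)\le CW^{-2\alpha}+C\Big(\frac{W^2(\log N)^{3/2}}N\Big)^{1/p}.$$

*(ii) Under (H), for every $m$,*
$$\mathcal R_s(W,N)\ge c\min\{1,W^2/N\}^{1/p}.$$

*(iii) Under (H), for $m=m_0$ we also have*
$$\mathcal R_s(W,N)\ge cW^{-2\alpha}(\log W)^{-2-12\alpha}.$$

*Proof.* Theorem 3.1 gives $\inf_{\mathcal P}\widehat{\mathcal L}\le CW^{-4\alpha}$ for every sample. Since $\theta=1$, Theorem 4.1 gives the bound in (i) outside an event of probability at most $2/N$. The error is always at most $C$, so this event contributes at most $C/N$, which is absorbed by the second term.

Part (ii) follows from Theorem 4.3.

If $N\ge CW^2(\log W)^{12}$, part (iii) follows from Theorem 3.2. For smaller $N$, part (ii) gives $\mathcal R_s\ge c(\log W)^{-12}\ge c'W^{-2\alpha}$. ∎

**Corollary 5.2.** *Let $0\le s\le1/2$ and assume (H).*

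*(a) Let $\epsilon>0$ be sufficiently small and $W\ge C\epsilon^{-1/(2\alpha)}$. For every $m$, the bound $\mathcal R_s(W,N)\le\epsilon$ requires $N\ge cW^2\epsilon^{-p}$, and it holds whenever $N/(\log N)^{3/2}\ge CW^2\epsilon^{-p}$.*

*(b) For $m=m_0$,*
$$cN^{-\frac{r-2}{d+p(r-2)}}(\log N)^{-2-12\alpha}\le\inf_{W\ge16d}\mathcal R_s(W,N)\le CN^{-\frac{r-2}{d+p(r-2)}}(\log N)^{3/2}.$$
*The upper bound holds for every $m$ and does not need (H).*

*Proof.* Part (a) follows from Theorem 5.1(i) and (ii).

For (b), put $W_*=N^{1/(2+2\alpha p)}$. Then
$$W_*^{-2\alpha}=(W_*^2/N)^{1/p}=N^{-\frac{r-2}{d+p(r-2)}}.$$
For the upper bound, use (i) with $W=\max\{16d,\lceil W_*\rceil\}$. For the lower bound, use (ii) if $W\ge W_*$ and (iii) otherwise. ∎

Taking $r=3$, $s=1/2$ and $d\ge3$ gives $p=2d/(d+3)$ and the last two rows of the table in Section 1. For example, when $d=3$, the exponent $10+\delta$ of [10] improves to exactly $7$ for the same networks, and to exactly $4$ at width $C\epsilon^{-3/2}$.

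**Remark 5.1.** The analyses in [10, 15, 22] bound the expected loss and then apply elliptic stability. Proposition 2.2 gains more because the part of the residual missed by the samples is bounded and supported on a small set. Such a function is much smaller in a negative Sobolev norm than in $L^2$. There is no conflict with the minimax bound of [15], which concerns noisy data and the $H^2$ norm.

**Remark 5.2.** The network in Theorem 4.3 has zero residual at arbitrary points and equals the solution near the boundary. The bound therefore persists for quasi-Monte Carlo points, for any nonnegative weights in the loss, and for any boundary norm. Since the solution is constant, further smoothness assumptions on $u^*$ do not remove it.

The construction does use the freedom to make third derivatives and weights large. It does not apply to methods that impose further control, such as Hölder regularization [19], ridge penalties [6] or inverse inequalities [12]. It also concerns the worst minimizer, as a theorem covering all minimizers must, and makes no claim about which one a particular optimizer finds.

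## 6. Conclusion

For fixed-depth PINNs constrained in $C^2$, we have shown under (H) that the worst-case statistical error in $H^s$ is $\min\{1,W^2/N\}^{1/p}$ up to logarithms. For the operators (2.1), this gives the exact sample exponent for the networks of [10]. It also gives the best exponent that any width can guarantee for all continuous factors $m$.

Three questions remain open. The logarithmic factors in our bounds do not match. We have not treated depths that grow with $N$. Finally, Theorem 3.2 uses a factor that is only known to be continuous, so for smooth $m$, networks narrower than $\epsilon^{-1/(2\alpha)}$ might benefit from duality, although Theorem 4.3 still applies to them.
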